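# Live-Subspace Representation of Concave Threshold Diffusion on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of what is known about influence propagation rests on the live-edge representation, which turns a cascade into reachability in a random graph. The General Linear Threshold (GLT) model of Kagan, Levina and Zhu need not have such a representation, even when its threshold cdfs are concave and its influence function is therefore submodular. In this paper, we ask what takes its place. We first show that a random real subspace can be attached to each edge so that, on any directed graph, activation probabilities are expected relative dimensions of sums of tensor products taken along paths. Live edges are the one-dimensional case. It follows that concave GLT models obey every linear rank inequality. For four seeds, we prove that monotonicity, submodularity and Ingleton's inequality describe the attainable activation probabilities exactly, up to scale. We then derive an invariance principle: pooling $m$ draws from a seed distribution with bounded pairwise dependence gives the same joint survival function of activation times as independent seeding, up to an error $O(\sqrt{\log m/m})$ that does not depend on the network. This rate is optimal up to the logarithm. General submodular threshold models can violate both Ingleton's inequality and our seeding bound, and on $n$ seeds they can be a factor $n^{1/4}/4$ away from every concave GLT model of any size.

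## 1 Introduction

The Independent Cascade (IC) and Linear Threshold (LT) models owe much of their popularity to an observation of Kempe et al. (2003). In both, one can declare a random set of edges *live*, without knowing the seeds, so that the activated nodes are those reachable from the seeds along live edges. Each seed then covers a random set of nodes, and the spread is the expected size of a union. This proves submodularity and underlies the fast influence maximization algorithms that began with Borgs et al. (2014). The models obtained by letting each node choose its live incoming edges independently of other nodes are called Triggering models.

Kagan et al. (2024) proposed the General Linear Threshold (GLT) model, in which each node has its own threshold distribution. They showed that concave threshold cdfs make the influence function submodular, and they gave a concave example that is not a Triggering model. They therefore present GLT and Triggering models as two separate extensions of IC and LT. This raises a question: *is submodularity all that remains of the live-edge picture in a concave GLT model, or is its diffusion still a kind of reachability?*

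We show that it is reachability, with subspaces in place of sets. Each node draws a vector space, and each incoming edge is live on a subspace of it. A path is live on the tensor product of the subspaces of its edges. The probability that a seed set activates a target is the expected relative dimension of the span of these path spaces (Theorem 3.1). The formula is exact, allows cycles, and determines the distribution of the whole propagation trace.

The representation has consequences that do not follow from submodularity. First, the spread satisfies every linear inequality valid for dimensions of real subspaces. This gives a complete description of the responses to four seeds (Theorem 4.1). Second, when many independent waves of seeds are pooled, dependence among the seeds within a wave becomes irrelevant, provided only that no pair is chosen together too often (Theorem 5.1). The error does not depend on the size or depth of the network.

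The closest earlier work concerns properties that pass from the nodes to the whole network. Mossel and Roch (2010) proved that submodularity does. Chen et al. (2022) extended this to alternating differences of every order on acyclic graphs, and Chen (2026) settled general graphs using triggering sets with signed weights. Concave GLT models can fail the alternation condition at order three, so for this class those results stop at submodularity. Bilmes and Bai (2017) showed that deterministic networks of concave units do not express all submodular functions. Bérczi et al. (2024) related tensor products to Ingleton's inequality in matroid theory. To our knowledge, no subspace representation of a diffusion has been given before. The tools we borrow are credited where they are used.

Section 2 fixes notation, and Section 3 introduces the Live-Subspace model and states the representation. Section 4 treats rank inequalities and Section 5 treats seed distributions. Longer proofs are collected in the Appendix.

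## 2 A framework for threshold diffusion models

We largely follow the notation of Kagan et al. (2024). Let $G=(V,E)$ be a finite simple directed graph, and let $P(v)$ be the set of parents of $v$. A *trace* is a sequence $\mathcal D=(D_0,\dots,D_T)$ of disjoint node sets. Here $D_0$ is the seed set, which we allow to be empty, and the nonempty set $D_t$ consists of the nodes activated at time $t\ge1$. We write $A_t=D_0\cup\dots\cup D_t$, with $A_{-1}=\emptyset$ and $A_t=A_T$ for $t>T$. The activation time of $v$ is $\tau_v$, with $\tau_v=\infty$ if $v\notin A_T$.

**Definition 1 (General threshold model).** Each node has a monotone function $f_v:2^{P(v)}\to[0,1]$ with $f_v(\emptyset)=0$, extended by $f_v(S)=f_v(S\cap P(v))$. It also has an independent threshold $U_v\sim\operatorname{Unif}[0,1]$. An inactive node $v$ activates at time $t\ge 1$ if $f_v(A_{t-1})\ge U_v$.

A trace confines each threshold to an interval, so

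$$
\mathbb P(\mathcal D\mid D_0)=\prod_{t=1}^{T}\prod_{v\in D_t}\bigl[f_v(A_{t-1})-f_v(A_{t-2})\bigr]\prod_{v\notin A_T}\bigl[1-f_v(A_T)\bigr]. \tag{1}
$$

**Definition 2 (Concave GLT model).** A GLT model is a general threshold model with $f_v(S)=F_v\bigl(\sum_{u\in S\cap P(v)}b_{u,v}\bigr)$, where $b_{u,v}\ge0$ and $F_v$ is a cdf with $F_v(0)=0$. It is *concave* if every $F_v$ is concave on $[0,\infty)$.

We do not require $F_v$ to be strictly increasing, and some of our examples use $F(z)=\min(z,1)$ with weights summing to more than one. These are limits of examples with the strictly increasing cdfs $(1-\delta)\min(z,1)+\delta(1-e^{-z})$.

**Definition 3 (Reach function).** For a vector of deadlines $\mathbf t\in\{-1,0,1,\dots\}^V$, let

$$
p_{\mathbf t}(S)=\mathbb P(\tau_v\le t_v\text{ for some }v\mid D_0=S).
$$

As a function of $\mathbf t$, the quantity $1-p_{\mathbf t}(S)$ is the joint survival function of the activation times, so it determines the trace distribution. Taking $t_v=|V|$ and all other deadlines equal to $-1$ gives the probability that $v$ is ever activated. The influence function $\sigma(S)=\mathbb E\bigl[|A_T|\mid D_0=S\bigr]$ is thus a sum of reach functions.

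## 3 The Live-Subspace model

In this section, we define a class that contains both the Triggering and the concave GLT models, and we describe its cascades in terms of paths.

**Definition 4 (Live-Subspace (LS) model).** Each node $v$ independently draws, from a finitely supported distribution, a nonzero finite-dimensional Euclidean space $H_v$ and subspaces $W_{u,v}\subseteq H_v$ for $u\in P(v)$. The LS model is the general threshold model with

$$
f_v(S)=\mathbb E\,\frac{\dim W_v(S)}{\dim H_v},\qquad W_v(S)=\sum_{u\in S\cap P(v)}W_{u,v}.
$$

When $\dim H_v=1$ always, $f_v(S)$ is the probability that $S$ meets the random set $\{u:W_{u,v}\ne0\}$. This is exactly the Triggering model.

**Example 1.** In their Proposition 3.3, Kagan et al. (2024) consider a node with three parents that activates with probability $0.5$, $0.85$ or $1$ when one, two or three of them are active. They show that no triggering distribution produces these values. We obtain them by drawing

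- three copies of $\mathbb R$ inside $\mathbb R$, with probability $0.15$;
- three distinct lines in $\mathbb R^2$, with probability $0.40$;
- the three coordinate axes of $\mathbb R^3$, with probability $0.45$.

The next proposition shows that the example is typical.

**Proposition 3.1.** *Every concave GLT model is an LS model.*

*Proof.* Fix $v$ and write $b(S)=\sum_{u\in S}b_{u,v}$ for $S\subseteq P(v)$. Let $0=z_0<\dots<z_k$ be the values of $b$. Let $s_j$ be the slope of the chord of $F_v$ over $[z_{j-1},z_j]$, and put $s_{k+1}=0$. Then

$$
f_v(S)=\sum_{j=1}^k(s_j-s_{j+1})\min\{b(S),z_j\},
$$

and the coefficients are nonnegative. This decomposition is standard (Stobbe and Krause, 2010).

For $c\ge0$, consider the pairs $(b',c')\ge0$ with $b'(S)\le c'$ whenever $b(S)\le c$, and $b'(S)\ge c'$ whenever $b(S)>c$. They form a rational polyhedral cone containing $(b,c)$, on which $(b',c')\mapsto\min\{b'(\cdot),c'\}$ is linear. Such a cone has finitely many integer generators. Hence $f_v$ is a finite nonnegative combination of functions $\min\{b'(\cdot),c'\}$ with integer parameters and $c'\ge1$.

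Each of these is a dimension function. Give parent $u$ the span of $b'_u$ vectors of the form $(1,z,\dots,z^{c'-1})$, using distinct values of $z$ throughout. Any $c'$ or fewer such vectors are independent, so the parents in $S$ span a space of dimension $\min\{b'(S),c'\}$.

After dropping zero terms, we have $f_v(S)=\sum_i\alpha_i\dim W^i(S)$ with $\alpha_i>0$. Choose the $i$th arrangement, in the ambient space $H^i=W^i(P(v))$, with probability $\alpha_i\dim H^i$. These probabilities sum to $f_v(P(v))\le1$. With the remaining probability, take zero subspaces in $\mathbb R$. ∎

We now pass from nodes to paths. Given the draws, let $H=\bigotimes_{v\in V}H_v$. For a simple directed path $\pi=(u_0,\dots,u_\ell)$, define

$$
W_\pi=\bigotimes_{i=1}^{\ell}W_{u_{i-1},u_i}\ \otimes\bigotimes_{v\notin\{u_1,\dots,u_\ell\}}H_v\ \subseteq H,
$$

where $W_{u_{i-1},u_i}$ occupies the factor of $u_i$. A path of length zero has $W_\pi=H$. Call $\pi$ *timely* if $\ell\le t_{u_\ell}$, and let $R_u^{\mathbf t}$ be the sum of $W_\pi$ over the timely simple paths starting at $u$. These subspaces are defined without reference to a seed set.

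**Theorem 3.1.** *Under any LS model, and in particular under any concave GLT model, for all $\mathbf t$ and all $S\subseteq V$,*

$$
p_{\mathbf t}(S)=\mathbb E\left[\frac{\dim\sum_{u\in S}R_u^{\mathbf t}}{\dim H}\right]. \tag{2}
$$

The proof is in Section A.1 of the Appendix. Its idea is to read each factor of the likelihood (1) as the relative dimension of a subspace of $H_v$. For a fixed seed set, this splits $H$ into orthogonal pieces, one per trace. The paths span exactly the pieces whose traces meet a deadline. The splitting changes with the seed set, whereas the path spaces do not.

Concavity cannot be dropped. Formula (2) makes $\sigma$ submodular, while every non-concave cdf yields a non-submodular star model (Kagan et al., 2024, Theorem 5.2).

**Remark 1.** No bound on $\dim H_v$ suffices for all concave GLT models. Take $c+1$ parents of weight $1/c$ and $F_v(z)=\min(z,1)$. Any $c$ of the subspaces must span $H_v$ almost surely. Their relative dimensions sum to one in expectation, and hence almost surely. All of them therefore have dimension $(\dim H_v)/c$, which forces $\dim H_v\ge c$.

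## 4 Rank inequalities under the GLT model

In this section, we ask which patterns of activation probabilities a concave GLT model can produce when its graph, weights and cdfs are unrestricted. For node sets $S_1,\dots,S_k$ and $I\subseteq\{1,\dots,k\}$, write $S_I=\bigcup_{i\in I}S_i$.

**Corollary 4.1.** *Suppose $\sum_I c_I\dim\sum_{i\in I}L_i\ge0$ for all subspaces $L_1,\dots,L_k$ of every finite-dimensional real vector space. Then every LS model satisfies $\sum_Ic_I\,p_{\mathbf t}(S_I)\ge0$ and $\sum_Ic_I\,\sigma(S_I)\ge0$.*

*Proof.* Take $L_i=\sum_{u\in S_i}R_u^{\mathbf t}$, divide by $\dim H$, and apply (2). ∎

Submodularity is one such inequality. Another is that of Ingleton (1971), which for $g(I)=p_{\mathbf t}(S_I)$ reads

$$
g(12)+g(13)+g(14)+g(23)+g(24)\ \ge\ g(1)+g(2)+g(34)+g(123)+g(124). \tag{3}
$$

**Example 2.** Suppose each of four seeds alone activates a target with probability $1/2$, and each pair other than $\{3,4\}$ does so with probability $3/4$. Suppose that $\{3,4\}$ and all sets of at least three seeds activate it surely. This response is monotone and submodular, but (3) would require $15/4\ge4$. No concave GLT model produces it, however many intermediate nodes it has.

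For four seeds, there is no further obstruction.

**Theorem 4.1.** *Let $g$ be a real function on the subsets of $\{1,2,3,4\}$ with $g(\emptyset)=0$. The following are equivalent.*

1. *There are a concave GLT model with nodes $1,2,3,4,v$, among others, and a constant $\gamma>0$ such that $\mathbb P(\tau_v<\infty\mid D_0=I)=\gamma g(I)$ for all $I$.*
2. *The function $g$ is monotone, submodular, and satisfies (3) under every permutation of the indices.*

The proof is in Section A.2. It realizes every such $g$ on an acyclic graph of depth three.

## 5 Seed distributions under the GLT model

We now let the seed set be random and ask how much the dependence among seeds matters.

**Definition 5 (Dispersed seed distribution).** Let $\kappa\ge1$. A seed distribution $\mathbb P^0$ with marginals $x_u=\mathbb P^0(u\in D_0)$ is *$\kappa$-dispersed* if $\mathbb P^0(u,w\in D_0)\le\kappa x_ux_w$ for all $u\ne w$.

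Pairwise independent seeds are $1$-dispersed, and so is a uniformly chosen block of a balanced incomplete block design. Nothing is assumed about triples.

For any monotone submodular function, fully independent sampling attains a $1-1/e$ fraction of the best expectation possible with the same marginals (Calinescu et al., 2007). Under pairwise independence, constant factors hold for several families of matroids (Gupta et al., 2024) but fail for general matroids (Dughmi et al., 2024). For concave GLT networks we obtain a constant factor from one draw, and a factor tending to one as draws are pooled.

**Theorem 5.1.** *Let $\mathbb P^0$ be $\kappa$-dispersed with marginals $x$, and let $\tilde{\mathbb P}^0$ be any seed distribution with marginals at most $x$. Let $S^{(m)}$ and $\tilde S^{(m)}$ be unions of $m$ independent draws from $\mathbb P^0$ and $\tilde{\mathbb P}^0$, respectively. Under any LS model and for all $\mathbf t$,*

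$$
\mathbb E\,p_{\mathbf t}(S^{(m)})\ge(1-\varepsilon)\,\mathbb E\,p_{\mathbf t}(\tilde S^{(m)}),\qquad
\varepsilon=\frac{\kappa}{m+\kappa}+\sqrt{\frac{\kappa}{2m}\log\Bigl(1+\frac m\kappa\Bigr)}. \tag{4}
$$

*The same holds for $\sigma$. For $m=1$, the factor $1-\varepsilon$ can be replaced by $1/(1+\kappa)$.*

The proof, in Section A.3, shows that one draw from $\mathbb P^0$ is worth at least $N$ draws from $\tilde{\mathbb P}^0$, whatever has already been seeded. Here $N$ is a random integer with mean one whose law depends only on $\kappa$. Using the theorem in both directions gives an invariance principle for the whole trace.

**Corollary 5.1.** *Let $\tau$ be the vector of activation times from $S^{(m)}$. Let $\tau'$ be the corresponding vector when each node $u$ is seeded independently with probability $1-(1-x_u)^m$. Under any LS model,*

$$
\sup_{\mathbf t}\,\bigl|\mathbb P(\tau_v>t_v\text{ for all }v)-\mathbb P(\tau'_v>t_v\text{ for all }v)\bigr|\le\varepsilon,
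$$

*and each of the two expected spreads is at least $1-\varepsilon$ times the other.*

*Proof.* The product distribution with marginals $x$ is $\kappa$-dispersed, and pooling $m$ draws from it gives the stated independent seeding. Apply (4) in both orders and use $p_{\mathbf t}\le1$. ∎

**Example 3.** The rate in $m$ is optimal up to the factor $\sqrt{\log m}$. Take a node with $n$ parents of weight $1/m$ and cdf $\min(z,1)$, and let $\mathbb P^0$ pick one uniformly random parent. As $n\to\infty$, pooling $m$ draws activates the node with probability tending to one. Under the matching independent seeding, the limit is

$$
\mathbb E\min\{1,\operatorname{Poisson}(m)/m\}=1-e^{-m}m^m/m!,
$$

and $e^{-m}m^m/m!\sim(2\pi m)^{-1/2}$.

Finally, submodularity alone gives no bound of this kind.

**Proposition 5.1.** *Let $n=q^2$ with $q$ prime. There are a monotone submodular activation function $f$ on $n$ parents, and seed distributions as in Theorem 5.1 with $\kappa=1$, such that for every $m$,*

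$$
\mathbb E f(S^{(m)})\le 2m\,n^{-1/4}\qquad\text{and}\qquad\mathbb Ef(\tilde S^{(m)})=1.
$$

*Moreover, let $h$ be a positive multiple of a reach or influence function of an LS model on any graph containing these $n$ nodes. If $f\le h\le Kf$ on their subsets, then $K\ge n^{1/4}/4$.*

The construction uses lines over a finite field, an idea taken from Dughmi et al. (2024). Devanur et al. (2013) proved a separation of order $n^{1/3}/\log^2n$ between submodular functions and sums of truncated additive functions, which corresponds here to one-step diffusion. Our exponent is smaller, but the bound covers networks of any depth, with cycles.

## 6 Discussion

We have shown that concave GLT diffusion is reachability through live subspaces. The GLT and Triggering extensions of the classical models thus share one structure whenever the threshold cdfs are concave. That structure is considerably more restrictive than submodularity. In particular, (3) is a testable implication of the model that requires no knowledge of the graph.

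The space $H$ can have exponential dimension, so the representation does not by itself give a fast algorithm. We also do not know the analogue of Theorem 4.1 for five or more seeds, or whether the logarithm in (4) is necessary.

## A Appendix

### A.1 Section 3 Proofs

*Proof of Theorem 3.1.* Fix $S$ and the draws. For each trace $\mathcal D$ with $D_0=S$, put $H_{\mathcal D}=\bigotimes_vH_{v,\mathcal D}$, where

$$
H_{v,\mathcal D}=\begin{cases}
H_v,&v\in S,\\
W_v(A_{t-1})\cap W_v(A_{t-2})^\perp,&v\in D_t,\ t\ge1,\\
W_v(A_T)^\perp,&v\notin A_T.
\end{cases}
$$

The spaces $W_v(A_t)$ increase with $t$. So for $v\notin S$ and $t\ge1$,

$$
v\in A_t\ \Rightarrow\ H_{v,\mathcal D}\subseteq W_v(A_{t-1}),\qquad
v\notin A_t\ \Rightarrow\ H_{v,\mathcal D}\perp W_v(A_{t-1}). \tag{5}
$$

*Step 1: the traces decompose $H$.* Take two distinct traces with seed set $S$, and let $t\ge1$ be the first time their active sets differ. They share $A_{t-1}$, and some node $v$ is active at time $t$ in only one of them. By (5), their factors at $v$ are orthogonal. Hence the spaces $H_{\mathcal D}$ are mutually orthogonal.

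The ratio $\dim H_{\mathcal D}/\dim H$ equals the likelihood (1) for the activation functions $\dim W_v(\cdot)/\dim H_v$. These ratios therefore sum to one, and

$$
H=\bigoplus_{\mathcal D}H_{\mathcal D}. \tag{6}
$$

Each node contributes at most one factor to (1), and that factor is affine in $f_v$. Since the nodes draw independently,

$$
\mathbb E[\dim H_{\mathcal D}/\dim H]=\mathbb P(\mathcal D\mid D_0=S). \tag{7}
$$

Call a trace *successful* if $\tau_v\le t_v$ for some $v$, and write $R=\sum_{u\in S}R_u^{\mathbf t}$.

*Step 2: if $\mathcal D$ is not successful, then $H_{\mathcal D}\perp R$.* Let $\pi=(u_0,\dots,u_\ell)$ be a timely path from $S$. Then $u_0\in A_0$ and $u_\ell\notin A_\ell$, so there is $i\ge1$ with $u_{i-1}\in A_{i-1}$ and $u_i\notin A_i$. By (5), $H_{u_i,\mathcal D}$ is orthogonal to $W_{u_i}(A_{i-1})$, which contains $W_{u_{i-1},u_i}$. Thus $H_{\mathcal D}\perp W_\pi$.

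*Step 3: if $\mathcal D$ is successful, then $H_{\mathcal D}\subseteq R$.* Define

$$
K_t=\bigotimes_{w\in A_t}H_{w,\mathcal D}\otimes\bigotimes_{w\notin A_t}H_w .
$$

These spaces decrease with $t$ and contain $H_{\mathcal D}$. Let $\mathcal P(v,t)$ be the set of simple paths from $S$ to $v$ that have length at most $t$ and stay inside $A_t$. We prove by induction on $t$ that

$$
K_t\subseteq\sum_{\pi\in\mathcal P(v,t)}W_\pi\qquad\text{for every }v\in A_t. \tag{8}
$$

For $t=0$, use the path of length zero. For $t\ge1$ and $v\in A_{t-1}$, use $K_t\subseteq K_{t-1}$.

Now let $v\in D_t$, and write $H=H'\otimes H_v$. Since $v\notin A_{t-1}$, we have $K_{t-1}=K'\otimes H_v$. Likewise, $W_\pi=W'_\pi\otimes H_v$ for every path inside $A_{t-1}$. As $H_v\neq0$, the induction hypothesis gives $K'\subseteq\sum_{\pi\in\mathcal P(u,t-1)}W'_\pi$ for each $u\in A_{t-1}$. By (5),

$$
K_t\subseteq\sum_{u\in A_{t-1}\cap P(v)}K'\otimes W_{u,v}
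\subseteq\sum_{u\in A_{t-1}\cap P(v)}\ \sum_{\pi\in\mathcal P(u,t-1)}W'_\pi\otimes W_{u,v}.
$$

Each summand on the right is the space of the path $\pi$ extended to $v$, which belongs to $\mathcal P(v,t)$. This proves (8). Applying it to a node $v$ with $\tau_v\le t_v$, at time $t=\tau_v$, gives $H_{\mathcal D}\subseteq R$.

By (6) and Steps 2 and 3, $R$ is the direct sum of $H_{\mathcal D}$ over the successful traces. Taking dimensions and using (7) proves (2). ∎

### A.2 Section 4 Proofs

*Proof of Theorem 4.1.* (Necessity) Monotonicity, submodularity and (3) hold for dimensions of subspaces, so Corollary 4.1 applies.

(Sufficiency) We use the known description of the cone in condition 2 (Matúš and Studený, 1995; Hammer et al., 2000). It is generated by the following 35 functions of $I\subseteq\{1,2,3,4\}$:

- $\min\{1,|I\cap J|\}$ for nonempty $J$ (15 functions);
- $\min\{2,|I\cap J|\}$ for $|J|\ge3$ (5 functions);
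- $\min\{3,|I|\}$ (1 function);
- $\min\{2,|\phi(I)|\}$, where $\phi$ identifies exactly two of the four elements (6 functions);
- $\min\{c,|I|+\mathbf 1(i\in I)\}$ for $c\in\{2,3\}$ and $1\le i\le4$ (8 functions).

Each has the form $g_k(I)=\min\{c_k,|\bigcup_{i\in I}X_{k,i}|\}$ for some finite sets $X_{k,1},\dots,X_{k,4}$. Write $g=\sum_k\alpha_kg_k$ with $\alpha_k\ge0$, and choose $\gamma>0$ with $\gamma\sum_k\alpha_kc_k\le1$.

We build a graph in which every node has cdf $\min(z,1)$. For each $k$ and each $y\in\bigcup_iX_{k,i}$, create a node $(k,y)$ with an edge of weight one from every seed $i$ such that $y\in X_{k,i}$. Next create a node $w_k$ with an edge of weight $1/c_k$ from each $(k,y)$. From the seed set $I$, the node $w_k$ activates with probability $g_k(I)/c_k$.

Finally, join each $w_k$ to the target $v$ with weight $\gamma\alpha_kc_k$. These weights sum to at most one, and the threshold of $v$ is independent of the states of its parents. So $v$ activates with probability $\sum_k\gamma\alpha_kg_k(I)=\gamma g(I)$. ∎

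### A.3 Section 5 Proofs

We begin with a known scaling lemma, which goes back to Barthe (1998), Forster (2002) and Bennett et al. (2008). We include a proof, using the compactness argument of the last of these. This is where it matters that our subspaces are real.

**Lemma A.1.** *Let $R_u\subseteq\mathbb R^d$ be finitely many subspaces, and let $x_u\ge0$. Suppose $\sum_ux_u\dim(R_u\cap L)\le\lambda\dim L$ for every subspace $L$, with equality for $L=\mathbb R^d$. Then for every $\delta>0$ there is an invertible matrix $\Gamma$ such that the orthogonal projections $\Pi_u$ onto $\Gamma R_u$ satisfy $\sum_ux_u\Pi_u\preceq(\lambda+\delta)I$.*

*Proof.* Discard zero subspaces, and let the columns of $B_u$ be a basis of $R_u$. For positive definite $Q$, put $\psi(Q)=\sum_ux_u\log\det(B_u^\top QB_u)$. We first show that there is a constant $C$ such that

$$
\psi(Q)\ge\lambda\log\det Q-C\qquad\text{for all }Q\succ0. \tag{9}
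$$

Fix an orthogonal matrix $O_0$. Let $J_u$ index the rows of $O_0^\top B_u$ that are not in the span of earlier rows, and let $L_k$ be the span of the last $d-k$ columns of $O_0$. The first $k$ rows have rank $\dim R_u-\dim(R_u\cap L_k)$, so exactly $\dim(R_u\cap L_k)$ elements of $J_u$ exceed $k$. With $a_i=\sum_ux_u\mathbf 1(i\in J_u)$, the hypothesis gives $\sum_{i>k}(a_i-\lambda)\le0$, with equality for $k=0$. Summation by parts yields

$$
\sum_ia_i\log q_i\ge\lambda\sum_i\log q_i\qquad\text{whenever }q_1\ge\dots\ge q_d>0.
$$

For orthogonal $O$ in a neighborhood of $O_0$, the minors of $O^\top B_u$ on the rows $J_u$ are bounded away from zero. For $Q=O\operatorname{diag}(q)O^\top$, the Cauchy–Binet formula then gives $\det(B_u^\top QB_u)\ge c\prod_{i\in J_u}q_i$, where $c>0$ depends only on the neighborhood. This proves (9) for such $Q$. Finitely many of these neighborhoods cover the orthogonal group, so (9) holds in general.

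By (9), the function $\psi(Q)-(\lambda+\delta)\log\det Q+\operatorname{tr}Q$ is at least $\sum_i(q_i-\delta\log q_i)-C$. It therefore attains its minimum at some $Q\succ0$, where its gradient vanishes:

$$
\sum_ux_uB_u(B_u^\top QB_u)^{-1}B_u^\top-(\lambda+\delta)Q^{-1}+I=0.
$$

Multiplying on both sides by $\Gamma=Q^{1/2}$ gives $\sum_ux_u\Pi_u=(\lambda+\delta)I-Q$. ∎

The next lemma bounds the dimension spanned by a random family of subspaces from both sides. Its proof uses the filtration of Harder and Narasimhan (1975) and a matrix version of the second-moment bound of Chung and Erdős (1952). Combining scaling with a trace inequality to bound a dimension is familiar from incidence geometry; see Dvir and Hu (2016). We write $R_S=\sum_{u\in S}R_u$.

**Lemma A.2.** *Let $(R_u)_{u\in V}$ be subspaces of a finite-dimensional real space $H$, and let $x\in[0,1]^V$. There are finitely many numbers $d_j>0$ and $\lambda_j\ge0$ with the following properties.*

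*(a) For every $s\ge0$ and every random set $\tilde S$ with marginals at most $sx$,*

$$
\mathbb E\dim R_{\tilde S}\le\sum_jd_j\min\{1,s\lambda_j\}.
$$

*(b) For every $\kappa$-dispersed random set $S$ with marginals $x$,*

$$
\mathbb E\dim R_S\ge\sum_jd_j\frac{\lambda_j}{1+\kappa\lambda_j}.
$$

*Proof.* Put $w(L)=\sum_ux_u\dim(R_u\cap L)$ and $L_0=0$. While $L_{j-1}\ne H$, choose $L_j$ among the subspaces $L\supsetneq L_{j-1}$ to maximize

$$
\frac{w(L)-w(L_{j-1})}{\dim L-\dim L_{j-1}}.
$$

The ratio takes finitely many values, so the maximum exists. Call it $\lambda_j$, and let $d_j=\dim L_j-\dim L_{j-1}$. We have $\lambda_{j+1}\le\lambda_j$, since otherwise $L_{j+1}$ would have been a better choice than $L_j$.

(a) Let $j$ be the last index with $s\lambda_j\ge1$, or zero if there is none. Then

$$
\dim R_{\tilde S}\le\dim L_j+\sum_{u\in\tilde S}\bigl[\dim R_u-\dim(R_u\cap L_j)\bigr].
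$$

The expectation is at most $\dim L_j+s[w(H)-w(L_j)]=\sum_{i\le j}d_i+s\sum_{i>j}d_i\lambda_i$, as required.

(b) Let $R_u^j$ be the image of $R_u\cap L_j$ in $L_j/L_{j-1}$. The image of $R_S\cap L_j$ contains $R_S^j=\sum_{u\in S}R_u^j$, so $\dim R_S\ge\sum_j\dim R_S^j$. It suffices to bound each term with $\lambda_j>0$.

For $L_{j-1}\subseteq L\subseteq L_j$, the choice of $L_j$ gives

$$
\sum_ux_u\dim\bigl(R_u^j\cap (L/L_{j-1})\bigr)=w(L)-w(L_{j-1})\le\lambda_j\dim(L/L_{j-1}),
$$

with equality at $L=L_j$. So Lemma A.1 applies in $L_j/L_{j-1}$. With its projections, set $Z=\sum_{u\in S}\Pi_u$ and $M=\mathbb EZ$. Then $\operatorname{rank}Z=\dim R_S^j$, $\operatorname{tr}M=\lambda_jd_j$ and $M\preceq(\lambda_j+\delta)I$. Since $\operatorname{tr}(\Pi_u\Pi_{u'})\ge0$ and $S$ is $\kappa$-dispersed,

$$
\mathbb E\operatorname{tr}Z^2\le\operatorname{tr}M+\kappa\operatorname{tr}M^2\le\lambda_jd_j\bigl[1+\kappa(\lambda_j+\delta)\bigr].
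$$

Two applications of the Cauchy–Schwarz inequality give $(\mathbb E\operatorname{tr}Z)^2\le\mathbb E\operatorname{rank}Z\cdot\mathbb E\operatorname{tr}Z^2$. Hence $\mathbb E\dim R_S^j\ge d_j\lambda_j/[1+\kappa(\lambda_j+\delta)]$. Letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 5.1.* By Theorem 3.1, $p_{\mathbf t}$ and $\sigma$ are nonnegative combinations of functions $\rho(S)=\dim R_S$ defined by real subspaces. It suffices to treat one such $\rho$.

*Step 1: exchanging one draw.* Let $X\ge0$ satisfy $\mathbb P(X>z)=\kappa/(\kappa+z)^2$ for $z\ge0$. Round $X$ at random to an adjacent integer $N$, so that $\mathbb E[N\mid X]=X$. For $\lambda>0$, Jensen's inequality gives

$$
\mathbb E\min\{1,N\lambda\}\le\mathbb E\min\{1,X\lambda\}=\lambda\int_0^{1/\lambda}\frac{\kappa\,dz}{(\kappa+z)^2}=\frac{\lambda}{1+\kappa\lambda}. \tag{10}
$$

Let $S\sim\mathbb P^0$ and $\tilde S_1,\tilde S_2,\ldots\sim\tilde{\mathbb P}^0$ be independent of each other and of $N$. Fix $C\subseteq V$, and apply Lemma A.2 to the images of the $R_u$ in $H/R_C$. Given $N=s$, the set $\tilde S_1\cup\dots\cup\tilde S_N$ has marginals at most $sx$. Combining (a), (10) and (b), we obtain

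$$
\mathbb E\,\rho(C\cup S)\ \ge\ \mathbb E\,\rho(C\cup\tilde S_1\cup\dots\cup\tilde S_N). \tag{11}
$$

*Step 2: exchanging all draws.* As in Lindeberg's method, replace the $m$ draws forming $S^{(m)}$ one at a time. At each replacement, condition on the union $C$ of all the other sets and apply (11) with fresh independent variables. Writing $a(k)=\mathbb E\rho(\tilde S_1\cup\dots\cup\tilde S_k)$, we get

$$
\mathbb E\rho(S^{(m)})\ge\mathbb E\,a(N_1+\dots+N_m),
$$

where the $N_i$ are independent copies of $N$. The sequence $a$ is nondecreasing with $a(0)=0$, and it is concave because $\rho$ is submodular. Hence $a(k)\ge\min\{1,k/m\}\,a(m)$. With $\bar N$ denoting the average of the $N_i$,

$$
\mathbb E\rho(S^{(m)})\ge\bigl[1-\mathbb E(1-\bar N)_+\bigr]\,\mathbb E\rho(\tilde S^{(m)}). \tag{12}
$$

*Step 3: bounding the loss.* The variable $Y=\min\{N,m\}$ is an unbiased rounding of $\min\{X,m\}$, with conditional variance at most $1/4$. Therefore $\mathbb EY=m/(m+\kappa)$ and

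$$
\mathbb EY^2\le\frac14+\int_0^m\frac{2\kappa z\,dz}{(\kappa+z)^2}
=\frac14+2\kappa\log\Bigl(1+\frac m\kappa\Bigr)-\frac{2\kappa m}{m+\kappa}
\le2\kappa\log\Bigl(1+\frac m\kappa\Bigr).
$$

Let $\bar Y\le\bar N$ be the average of the $\min\{N_i,m\}$. Then

$$
\mathbb E(1-\bar N)_+\le1-\mathbb EY+\tfrac12\mathbb E|\bar Y-\mathbb EY|
\le\frac{\kappa}{m+\kappa}+\frac12\sqrt{\frac{\mathbb EY^2}{m}}\le\varepsilon .
$$

Together with (12), this proves (4). When $m=1$, the factor in (12) equals $\mathbb EY=1/(1+\kappa)$. ∎

*Proof of Proposition 5.1.* Identify the parents with the points of $\mathbb F_q^2$. Let $k\ge0$ be the largest integer with $r:=\binom{k+2}{2}\le q$. Then $k<q$ and $(k+2)^2\ge\binom{k+3}{2}>q$, so $k+2>n^{1/4}$.

The polynomials over $\mathbb F_q$ in two variables of total degree at most $k$ form a space of dimension $r$. Define $f(S)$ as the rank of the evaluation functionals at the points of $S$, divided by $r$. This function is monotone and submodular, takes values in $[0,1]$, and has $f(\emptyset)=0$.

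Let $\mathbb P^0$ choose a uniformly random affine line. Each point is chosen with probability $1/q$ and each pair with probability $1/(q^2+q)$, so $\mathbb P^0$ is $1$-dispersed. On a line, the polynomials restrict to univariate polynomials of degree at most $k$. By subadditivity,

$$
f(S^{(m)})\le\frac{m(k+1)}{r}=\frac{2m}{k+2}\le2m\,n^{-1/4}.
$$

Let $\tilde{\mathbb P}^0$ choose a uniformly random translate of $\Delta=\{(i,j):i,j\ge0,\ i+j\le k\}$. Its marginals are $r/q^2\le1/q$. The polynomials $\binom{z_1}{i}\binom{z_2}{j}$, $(i,j)\in\Delta$, have a triangular evaluation matrix on $\Delta$ with unit diagonal. Thus $f(\Delta)=1$, and translation invariance gives $f(\tilde S^{(m)})=1$.

Finally, suppose $f\le h\le Kf$. Theorem 5.1 with $m=\kappa=1$ gives

$$
\tfrac12\le\tfrac12\,\mathbb Eh(\tilde S^{(1)})\le\mathbb Eh(S^{(1)})\le2Kn^{-1/4},
$$

so $K\ge n^{1/4}/4$. ∎
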